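\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The cost of rational approximation for fractional powers of convection-diffusion operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the least degree of a real rational function $r$ such that $\|\cL^{-\alpha}-r(\cL)\|\le\eps$, where $0<\alpha<1$ and $\cL=-\Delta+c\,b\cdot\nabla$ carries Dirichlet conditions on a bounded domain. For a constant wind $b\neq0$ we determine this degree to leading order as $\eps(1+c)^\alpha\to0$, uniformly in $c\ge0$. In particular, the optimal rate for the class of self-adjoint operators holds with a constant independent of $c$. When $c=\eps^{-t/\alpha}$, $0<t<1$, the numerical range overestimates the leading term and the spectrum underestimates it. We also construct a smooth shear flow for which the numerical range gives the correct leading term. For $-u''+cu'$ on $(0,1)$ we find the best error in large degree up to a factor depending only on $\alpha$, and we give matching bounds for the degree for central difference matrices with mesh P\'eclet number at most one.
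\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb{R}^d$ be a bounded open set, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the scalar product and the norm of $L^2(\Omega)$. By a \emph{wind} we mean a real measurable vector field $b$ with $|b|\le1$ and $\operatorname{div}b=0$. For $c\geq0$ we consider the operator
\begin{equation}\label{L}
\cL u=-\Delta u+c\,b\cdot\nabla u,
\end{equation}
defined through its sesquilinear form on $H^1_0(\Omega)$. If $\|u\|=1$, then $\Re\langle\cL u,u\rangle=\|\nabla u\|^2$ and $|\Im\langle\cL u,u\rangle|\le c\|\nabla u\|$. Thus $\cL$ is regularly accretive, and its numerical range $F(\cL)$ lies in the parabolic region
\[
P_c=\{\lambda\in\mathbb{C}:\ \Re\lambda\ge0,\ (\Im\lambda)^2\le c^2\,\Re\lambda\}
\]
and in the half-plane $\Re\lambda\ge\lambda_\Omega$, where $\lambda_\Omega>0$ is the first Dirichlet eigenvalue of $-\Delta$. For $0<\alpha<1$ we have (see \cite{Bala})
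\begin{equation}\label{bala}
\cL^{-\alpha}=\omega\int_0^\infty\varsigma^{-\alpha}(\varsigma+\cL)^{-1}d\varsigma,\qquad\omega=\frac{\sin(\alpha\pi)}{\pi}.
\end{equation}
A rational function of degree at most $n$ is here a quotient $r=p/q$ of real polynomials with $\deg p\le\deg q\le n$. Its poles may be complex or multiple, and may lie anywhere off the spectrum. Applying $r(\cL)$ takes at most $n$ shifted solves. The quantity we want to determine is
\[
\nu(\eps)=\min\{\deg r:\ \|\cL^{-\alpha}-r(\cL)\|\le\eps\}.
\]

The question comes from the work of Denich and Novati \cite{DN}. For $\alpha=1/2$ they split (\ref{bala}) in two and apply the $n$-point Gauss-Legendre rule to each part. From the numerical range they derive an error estimate of order $(\ln n)^2/n^4$, in which the angle of the enclosing sector affects only the constant. They then test the method on a discretization of $-u''+cu'$. As $c$ goes from $0$ to $200$ the semiangle opens from $0$ to $0.49\pi$, and yet the convergence becomes slightly faster, which they ascribe to the displacement of the eigenvalues. We ask how far the rate can be improved for such operators without losing this insensitivity to $c$, and whether the numerical range or the eigenvalues describe the best possible rate.

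For the class of self-adjoint operators with spectrum in $[1,\infty)$, the theorem of Stahl \cite{Stahl} gives the best error $\asymp e^{-2\pi\sqrt{\alpha n}}$. This corresponds to the degree
\[
\nu_0(\eps)=\frac{\ln^2(1/\eps)}{4\pi^2\alpha}.
\]
Quadrature rules with root-exponential convergence are given in \cite{AN} for self-adjoint operators and in \cite{BLP,DY} for regularly accretive ones. On a sector of semiangle $\beta\pi$, the rate proposed as optimal in \cite{HHT} corresponds to the degree $\nu_0/(1-\beta)$, which tends to $2\nu_0$ as $\beta\to1/2$. General convex numerical ranges are treated in \cite{BR,BBL}, and the authors of \cite{BBL} expect such bounds not to be very sharp for nonsymmetric matrices. The strong nonnormality of $-u''+cu'$ is described in \cite{RT}. We know of no earlier matching upper and lower bounds for $\nu(\eps)$ that track the dependence on $c$.

Our results are expressed through the functions
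\begin{equation}\label{J}
s(\xi)=\xi^2+c\xi,\qquad m(\xi)=s(\xi)^{-\alpha},\qquad
J(\xi_0,\xi_1)=\frac1{\pi^2}\int_{\xi_0}^{\xi_1}\ln^+\frac{m(\xi)}{\eps}\,\frac{d\xi}{\xi},
\end{equation}
where $J=0$ if $\xi_1\le\xi_0$, and through the numbers
\[
\Lambda=\ln\frac{1}{\eps(1+c)^\alpha},\qquad\Lambda_0=\ln\frac1\eps .
\]
For a constant wind $b\ne0$, in any domain and dimension, we prove that
\[
\nu(\eps)=J(1,\infty)+O(\Lambda\ln(2\Lambda))
\]
uniformly for $c\ge0$ and $\Lambda\ge1$. The main term is of order $\Lambda^2$ and never exceeds $\nu_0$. The upper bound holds for every wind satisfying the outflow condition (\ref{outflow}) below. It uses only negative real poles, and it gives an error at most $Ce^{-2\pi\sqrt{\alpha n}}$ with $C$ independent of $c$.

The effect of convection is best seen by setting $c=\eps^{-t/\alpha}$ and letting $\eps\to0$. Table \ref{tab} shows that the true cost decreases with $t$, but only quadratically at first. The cost of approximating $\lambda^{-\alpha}$ on the numerical range increases, while the spectrum predicts a gain that cannot be realized. Some assumption on the wind is needed: we construct a smooth shear flow for which $\nu$ follows the last row of the table.

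\begin{table}[ht]
\[
\begin{array}{lcc}
\toprule
\text{error measured} & 0<t\le1/2 & 1/2\le t<1\\
\midrule
\text{on the spectrum (upper bound)} & (1-2t)^2 & 0\\
\text{in the operator norm} & 1-2t^2 & 2(1-t)^2\\
\text{on the numerical range} & 2-(1-2t)^2 & 2\\
\bottomrule
\end{array}
\]
\caption{Least degree for the accuracy $\eps$, divided by $\nu_0(\eps)$, in the limit $\eps\to0$. The wind is a constant unit vector and $c=\eps^{-t/\alpha}$.}
\label{tab}
\end{table}

For the test problem of \cite{DN} we obtain more. For the central difference matrix with $N$ interior points and $0\le c\le2(N+1)$, and for the differential operator itself ($N=\infty$), we show that
\[
\nu(\eps)=J(\Lambda,N)+O(\Lambda),\qquad\Lambda\ge1,
\]
with a constant depending only on $\alpha$. For $N=\infty$, large $n$ and $\alpha\ell^2\le2\pi^2n$, where $\ell=\ln^+(c/\sqrt n)$, it follows that the best error of degree $n$ has the exact order
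\[
n^{-\alpha}\exp\left(-\sqrt{4\pi^2\alpha n+2\alpha^2\ell^2}\right).
\]

In Section \ref{S2} we construct the approximations. Section \ref{S3} contains two general lower bounds. In Section \ref{S4} we apply these tools to (\ref{L}) and compare the outcome with the numerical range. Section \ref{S5} deals with the one-dimensional operator and its discretization.

\section{The quadrature approach}\label{S2}

Throughout, $C$ denotes positive constants independent of $c$, $\eps$, $n$ and $N$. From (\ref{J}) we have $m(1)=\eps e^\Lambda$ and
\begin{equation}\label{slope}
-2\alpha\le\xi m'(\xi)/m(\xi)\le-\alpha .
\end{equation}
Hence $\ln^+(m(\xi)/\eps)\le(\Lambda-\alpha\ln\xi)_+$ for $\xi\geq1$. We often use the following consequence. If $\Lambda\ge1$ and $\xi_0\geq1/C$, then multiplying $\eps$, $\xi_0$ or $\xi_1$ by a fixed factor changes $J(\xi_0,\xi_1)$ by $O(\Lambda)$. In particular, in upper bounds it is enough to reach the accuracy $C\eps$.

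We also use the theorem of Crouzeix \cite{Crouzeix}. There is an absolute constant $K$ such that
\begin{equation}\label{crouzeix}
\|g(\cA)\|\le K\sup_{F(\cA)}|g|
\end{equation}
for every closed, densely defined $\cA$ with spectrum in $\overline{F(\cA)}$ and every rational $g$ bounded on $F(\cA)$. All our operators satisfy this hypothesis, and their numerical ranges have real part bounded below by a positive number. By taking limits of Riemann sums, (\ref{crouzeix}) remains true when $g$ also contains $\lambda^{-\alpha}$ or a term $\int(\varsigma+\lambda)^{-1}d\sigma(\varsigma)$, with $\sigma$ a finite measure on $(0,\infty)$.

\subsection{A trapezoidal rule for the parabola}

In (\ref{bala}) we substitute $\varsigma=s(e^u)$ and use a trapezoidal rule with variable density. Such tapered rules are studied in \cite{TNW,HHT}, and the contour argument below is close to \cite[Lemma 3.3]{Darrow}. The splitting (\ref{f}) is the Faber transform of \cite{BR} in the case of a parabola.

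Let $\mu(u)=m(e^u)$, continued analytically to $|\Im u|<\pi$. Let $x_0\in\mathbb{R}$ satisfy $\mu(x_0)=\eps$, and put
\[
\Phi(u)=\frac1{\pi^2}\int_{x_0}^u\left(1+\ln\frac{\mu(v)}{\eps}\right)dv .
\]
The function $\Phi$ is an increasing bijection of $(-\infty,x_0]$ onto $(-\infty,0]$. For $j\ge1$ let $u_j<x_0$ solve $\Phi(u_j)=\frac12-j$, and define the positive measure
\[
\sigma=\sum_{j\ge1}\frac{\omega\,\mu(u_j)\,e^{u_j}(2e^{u_j}+c)}{\Phi'(u_j)}\;\delta_{s(e^{u_j})} .
\]
By (\ref{slope}), the number of its atoms in $[s(\xi_0),s(\xi_1)]$ is at most
\begin{equation}\label{count}
J(\xi_0,\xi_1)+1+\frac{1}{\pi^2\alpha}\ln^+\frac{m(\xi_0)}{\eps}.
\end{equation}

\begin{proposition}\label{P1}
The measure $\sigma$ is finite and, with $C$ depending only on $\alpha$,
\[
\left|\lambda^{-\alpha}-\int\frac{d\sigma(\varsigma)}{\varsigma+\lambda}\right|\le C\eps,\qquad\lambda\in P_c\setminus\{0\}.
\]
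\end{proposition}
\begin{proof}
The roots $z_1,z_2$ of $s(z)=-\lambda$ are nonzero and have real part at most $0$. Indeed, a root $x+iy$ with $x>0$ would give $\Re\lambda<y^2$ and $(\Im\lambda)^2=y^2(2x+c)^2$, which is impossible in $P_c$. Set
\begin{equation}\label{f}
f(u)=\omega\mu(u)\frac{e^u(2e^u+c)}{s(e^u)+\lambda}
=\omega\mu(u)\left(\frac1{1-z_1e^{-u}}+\frac1{1-z_2e^{-u}}\right).
\end{equation}
We have to compare $\lambda^{-\alpha}=\int_{\mathbb R}f$ with $\sum_jf(u_j)/\Phi'(u_j)$. The poles of $f$ are logarithms of $z_1$ and $z_2$, so they satisfy $|\Im u|\ge\pi/2$. On the real axis $|f|\le2\omega\mu$.

Let $u=x+iy$ with $x\le x_0$ and $|y|\le5\pi/6$. We have $\cos(y/2)(e^x+c)\le|e^u+c|\le e^x+c$ and $|\arg(e^u+c)|\le|y|$. Therefore $\mu(x)\le|\mu(u)|\le4\mu(x)$ and $|\Im\ln\mu(u)|\le2|y|$. Integrating $\Phi'$ vertically, we obtain
\begin{equation}\label{phase}
\operatorname{sgn}(y)\,\Im\Phi(u)\ge|y|\,\Phi'(x),\qquad|\Re\Phi(u)-\Phi(x)|\le y^2/\pi^2 .
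\end{equation}
Put $\Psi_\pm=e^{\pm2\pi i\Phi}/(1+e^{\pm2\pi i\Phi})$, so that $\Psi_++\Psi_-=1$. By (\ref{phase}), the only poles of $\Psi_+$ in this region are the $u_j$, with residues $1/(2\pi i\Phi'(u_j))$. Moreover,
\begin{equation}\label{Psi}
|\Psi_\pm(u)|\le2\left(\eps/\mu(x)\right)^{2|y|/\pi}\qquad\text{for }\pm y\ge\pi/2 .
\end{equation}
Let $x_k\le x_0$ solve $\Phi(x_k)=-k$, $k=0,1,\dots$. If $x=x_k$ and $|y|\le\pi/2$, then (\ref{phase}) gives $\Re e^{\pm2\pi i\Phi}\ge0$, and hence $|\Psi_\pm|\le1$.

Since $\Phi'\ge\pi^{-2}$, we have $x_0-x_2\le2\pi^2$. Thus $\mu\le C\eps$ and $\Phi'\le5$ on $[x_2,x_0]$, and the points $x_0,x_1,x_2$ are at least $1/5$ apart. As there are only two roots, we can choose $k\in\{0,1,2\}$ and $y_*\in\{2\pi/3,3\pi/4,5\pi/6\}$ so that all their logarithms are at distance at least $1/10$ from the lines $x=x_k$ and $y=\pm y_*$.

For large $l$, let $\Gamma_+$ and $\Gamma_-$ be the upper and lower halves of the boundary of $[x_l,x_k]\times[-y_*,y_*]$, both oriented from $x_l$ to $x_k$. The residue theorem gives
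\begin{align*}
\int_{x_l}^{x_k}f-\sum_{k<j\le l}\frac{f(u_j)}{\Phi'(u_j)}
={}&\int_{\Gamma_+}f\Psi_++\int_{\Gamma_-}f\Psi_-\\
&+2\pi i\sum_{u_*}\pm\,\omega\mu(u_*)\Psi_\pm(u_*).
\end{align*}
Here $u_*$ runs over the at most two poles of $f$ in the rectangle, and the sign is that of $\Im u_*$. By (\ref{Psi}), each of these terms is $O(\eps)$.

On the horizontal sides and on the right side, $|f(u)|\le C\mu(x)$. The right side therefore contributes $O(\eps)$. By (\ref{Psi}) and (\ref{slope}), the horizontal sides contribute at most
\[
C\eps\int_{-\infty}^{x_0}(\eps/\mu(x))^{1/3}dx\le C\eps .
\]
On the left side $|f|\le Cs(e^{x_l})^{1-\alpha}/|\lambda|$, which tends to $0$ as $l\to\infty$. Finally, $\int_{x_k}^\infty f$ and the terms with $j\le k$ are $O(\eps)$. This proves the estimate. For $\lambda=1$ all terms of the series are positive, so $\sigma$, which has bounded support, is finite.
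\end{proof}

\subsection{Gaussian compression}

We now replace the infinitely many atoms near $0$ by a few Gaussian nodes. The same step is used for exponential sums in \cite{BM}. The outcome is a \emph{positive rule}, that is,
\begin{equation}\label{rule}
r(\lambda)=\sum_{j=1}^n\frac{w_j}{\varsigma_j+\lambda},\qquad w_j>0,\ \varsigma_j>0 .
\end{equation}

Let $\rho$ be a finite positive measure on $(0,1]$. Let $\rho_k$ be its $k$-point Gaussian rule, or $\rho$ itself if its support has at most $k$ points. If $G$ is analytic for $|z|\le2$ with values in a Banach space, then Cauchy's estimates and exactness up to degree $2k-1$ give
\begin{equation}\label{gauss}
\left\|\int G\,d\rho-\int G\,d\rho_k\right\|\le4^{1-k}\rho((0,1])\max_{|z|\le2}\|G(z)\| .
\end{equation}
Moreover, Proposition \ref{P1} at $\lambda=\tau>0$ shows that
\begin{equation}\label{mass}
\frac{\sigma((0,\tau])}{\tau}+\int_{(\tau,\infty)}\frac{d\sigma(\varsigma)}{\varsigma}\le2\tau^{-\alpha}+C\eps .
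\end{equation}

\begin{proposition}\label{P2}
Let $\cA$ be as in (\ref{crouzeix}), with $\overline{F(\cA)}\subset P_c\setminus\{0\}$. Let $\Lambda\ge1$, $\xi_0\ge1/C_0$ and $\tau=s(\xi_0)$. Suppose that $D$ is a polynomial with $D\geq1$ on $[0,\tau]$, that $D(\varsigma)(\varsigma+\cA)^{-1}$ extends analytically to $|\varsigma|\le2\tau$, and that on this disk
\begin{equation}\label{resolvent}
\|D(\varsigma)(\varsigma+\cA)^{-1}\|\le e^{C_0\Lambda}/\tau .
\end{equation}
Then some positive rule with $n\le J(\xi_0,\infty)+C\Lambda$ satisfies $\|\cA^{-\alpha}-r(\cA)\|\le C\eps$, where $C$ depends only on $\alpha$ and $C_0$. If also $\|\cA\|\le M^2$ with $M\ge\xi_0$, then $J(\xi_0,\infty)$ can be replaced by $J(\xi_0,M)$.
\end{proposition}
\begin{proof}
By Proposition \ref{P1} and (\ref{crouzeix}), the operator $\int(\varsigma+\cA)^{-1}d\sigma$ is within $C\eps$ of $\cA^{-\alpha}$. On $(0,\tau]$ we apply (\ref{gauss}), in the variable $z=\varsigma/\tau$, to the measure $d\sigma/D$ and the function $D(\varsigma)(\varsigma+\cA)^{-1}$. By (\ref{mass}) the mass is at most $C\tau\eps e^\Lambda$. Hence $O(\Lambda)$ nodes give an error at most $\eps$, and their weights are positive. The other atoms are counted by (\ref{count}).

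If $\|\cA\|\le M^2$, let $T=s(2M)\ge4\|\cA\|$. On $(T,\infty)$ we apply (\ref{gauss}), in the variable $z=T/\varsigma$, to the measure $d\sigma/\varsigma$ and to $G(z)=(1+z\cA/T)^{-1}$. Here $\|G\|\le2$ and the mass is at most $C\eps e^\Lambda$. Again $O(\Lambda)$ nodes suffice.
\end{proof}

\section{General lower bounds}\label{S3}

A lower bound for the scalar error on $F(\cL)$ does not bound the operator error from below. Moreover, the poles of $r$ may lie inside $F(\cL)$. We therefore test the error on pairs of functions with disjoint supports.

Both arguments end with a logarithmic averaging that goes back to Newman \cite{Newman} (see also \cite{Andersson}). It rests on the identity
\begin{equation}\label{newman}
\int_0^\infty\ln\frac{|\xi-\zeta|}{\xi+|\zeta|}\,\frac{d\xi}{\xi}
=2\sum_{l\ge1}(-1)^{l-1}\frac{\cos l\varphi-1}{l^2}=-\frac{\varphi^2}{2},
\end{equation}
where $\zeta=-|\zeta|e^{i\varphi}$ and $|\varphi|\le\pi$, with $\varphi=0$ if $\zeta=0$.

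We write $s_\kappa$ and $m_\kappa$ for the functions in (\ref{J}) with $c$ replaced by $\kappa\geq0$. For $\xi>0$, the Dirichlet Green function of $-u''+\kappa u'+s_\kappa(\xi)u$ on $(x_-,x_+)$ is given for $y<x$ by
\begin{equation}\label{green}
\frac{e^{-\xi(x-y)}}{s'}\,
\frac{(1-e^{-s'(y-x_-)})(1-e^{-s'(x_+-x)})}{1-e^{-s'(x_+-x_-)}},\qquad s'=2\xi+\kappa .
\end{equation}

\subsection{A local count of the poles}

The next result uses only a cube on which the wind is constant. The test function is built from truncated exponentials, as in the scalar bound of \cite[Theorem 3.1]{Darrow}. Since it is nonnegative, the maximum principle lets us discard the rest of the domain.

\begin{proposition}\label{P3}
There is $A\ge1$, depending only on $\alpha$ and $d$, with the following property. Suppose that $cb=(\kappa,0,\dots,0)$, $\kappa\ge0$, on an axis-parallel open cube of side $\delta$ contained in $\Omega$. Let
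\[
n\ge1,\qquad\xi_0\ge An^3/\delta,\qquad\xi_1\ge e\xi_0,\qquad0\le\gamma\le\kappa\xi_0,
\]
and put $\cA=\cL+\gamma$. If $r$ has degree at most $n$ and $\|\cA^{-\alpha}-r(\cA)\|\le\eps$, then the number of poles $z$ of $r$, counted with multiplicity, such that
\begin{equation}\label{window}
\frac{s_\kappa(\xi_0)}{8n^2}\le|z-\gamma|\le8n^2s_\kappa(\xi_1)
\end{equation}
is at least
\[
\frac1{\pi^2}\int_{\xi_0}^{\xi_1}\ln\frac{m_\kappa(\xi)}{A\eps}\,\frac{d\xi}{\xi}.
\]
\end{proposition}
\begin{proof}
The statement is invariant under translations and dilations, so let the cube be $(-3,3)^d$. Write $x=(x_1,x')$. For $d=1$ the factors depending on $x'$ are omitted. Put
\[
U=\ln(\xi_1/\xi_0),\qquad B=5\sqrt d\,n^2,\qquad\lambda'=(d-1)\pi^2/4 .
\]
Taking $A\ge30\sqrt d$, we have $\xi_0\ge nB$ and $\lambda'<\xi_0^2/(8n^2)$. Let $r=p/q$ be in lowest terms, with $q$ monic of degree $k\le n$, and factor
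\[
Q(\xi)=q(\gamma+\lambda'-s_\kappa(\xi))=\pm\prod_{j=1}^{2k}(\xi-\zeta_j).
\]

\emph{The test functions.} With $a_j=|\zeta_j|+B$, define on the real line
\[
g_0(x)=(|x|+1/\xi_1)^{-1/2}\,\mathbf 1_{[-1/\xi_0,0]}(x),\qquad
g_j(x)=e^{a_jx}\,\mathbf 1_{[-1/(2n),0]}(x).
\]
The function $g=g_0*g_1*\dots*g_{2k}$ is nonnegative and supported in $[-2,0]$. Let $\hat g(z)=\int g(x)e^{zx}dx$. For $j\ge1$ we have $\hat g_j(z)=(1-e^{-(a_j+z)/(2n)})/(a_j+z)$ and $e^{-a_j/(2n)}\le1/(2n)$. Hence
\begin{equation}\label{ghat}
\tfrac14|\hat g_0(z)|\le|\hat g(z)|\prod_{j=1}^{2k}|a_j+z|\le e\,|\hat g_0(z)|,\qquad\Re z\ge0 .
\end{equation}
Also $\|g_0\|^2=\ln(1+\xi_1/\xi_0)\le2U$. Integrating over $[-1/\xi,0]$ only, we see that $\hat g_0(\xi)^2\ge1/(2e^2\xi)$ for $\xi_0\le\xi\le\xi_1$.

Let $\phi$ be the convolution of the indicator of $[-\frac32,\frac32]^{d-1}$ with $2n$ copies of the uniform probability density on $[-\frac1{4n},\frac1{4n}]^{d-1}$. Then $\phi\ge0$, $\phi=1$ on $[-1,1]^{d-1}$, and $\phi=0$ outside $[-2,2]^{d-1}$. The Fourier transform of each copy has modulus at most $1/\theta$ at the frequency $y'$, where $\theta=\max(1,|y'|/B)$.

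Set $u(x)=g(x_1)\phi(x')$ and $v(x)=u(-x_1,x')$. These functions belong to $H^{2k}(\mathbb R^d)$ and have compact support in the cube. So polynomials of degree at most $k$ in $\cA$ and in $\cA^*$ act on them as differential operators with constant coefficients.

\emph{The norms.} The symbol of $q(\cA)$ is $q(\gamma+|y'|^2-s_\kappa(z))$ at $z=iy_1$. As a polynomial in $z$, it is real and has leading coefficient $\pm1$. For complex $w,w'$ one of the numbers $|\sqrt w\pm\sqrt{w'}|$ is at most $|w-w'|^{1/2}$. Hence the zeros of this polynomial can be matched with the $\zeta_j$ within the distance $\bigl||y'|^2-\lambda'\bigr|^{1/2}\le B\theta$, and their moduli are at most $\theta a_j$. For a conjugate pair of zeros, $|iy_1-\zeta||iy_1-\bar\zeta|\le|\zeta|^2+y_1^2$. The symbol is therefore bounded by $\theta^{2n}\prod_j|a_j+iy_1|$. By (\ref{ghat}), Plancherel's theorem and reflection,
\begin{equation}\label{norms}
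\|q(\cA^*)v\|^2=\|q(\cA)u\|^2\le e^23^{d-1}\|g_0\|^2\le CU .
\end{equation}

\emph{The pairing.} The functions $u$ and $v$ are supported in $x_1\le0$ and $x_1\ge0$, respectively. Hence
\[
\langle r(\cA)q(\cA)u,q(\cA^*)v\rangle=\langle p(\cA)u,q(\cA^*)v\rangle=0.
\]
The difference between $q(\lambda)/(\varsigma+\lambda)$ and $q(-\varsigma)/(\varsigma+\lambda)$ is a polynomial. Using this once for $\cA$ and once for $\cA^*$, we obtain in the same way
\[
\langle(\varsigma+\cA)^{-1}q(\cA)u,q(\cA^*)v\rangle=q(-\varsigma)^2\langle(\varsigma+\cA)^{-1}u,v\rangle .
\]
Thus (\ref{bala}) and (\ref{norms}) give
\begin{equation}\label{pairing}
\int_0^\infty\varsigma^{-\alpha}q(-\varsigma)^2\langle(\varsigma+\cA)^{-1}u,v\rangle\,d\varsigma\le CU\eps .
\end{equation}

By the weak maximum principle $(\varsigma+\cA)^{-1}u\ge0$, so the integrand is nonnegative. We keep only the values $\varsigma=s_\kappa(\xi)-\gamma-\lambda'$ with $\xi_0\le\xi\le\xi_1$, all of which are positive. Let $\phi_1(x')=\prod_{i\ge2}\cos(\pi x_i/2)$. This is the normalized Dirichlet eigenfunction of $(-1,1)^{d-1}$ with eigenvalue $\lambda'$, and $\phi_1\le\phi$ there. By the maximum principle on $(-3,3)\times(-1,1)^{d-1}$, the function $(\varsigma+\cA)^{-1}u$ dominates the Dirichlet solution in this box with right-hand side $g(x_1)\phi_1(x')$. Separating the variables and using (\ref{green}), we find
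\[
\langle(\varsigma+\cA)^{-1}u,v\rangle\ge(1-e^{-2})^2\,\frac{\hat g(\xi)^2}{2\xi+\kappa}.
\]
Furthermore $\varsigma^{-\alpha}\ge m_\kappa(\xi)$, $q(-\varsigma)=Q(\xi)$ and $d\varsigma=(2\xi+\kappa)d\xi$. Since $\xi\ge nB$, we also have $\prod(\xi+a_j)\le e^2\prod(\xi+|\zeta_j|)$. So (\ref{ghat}) and (\ref{pairing}) yield
\begin{equation}\label{average}
\frac1U\int_{\xi_0}^{\xi_1}m_\kappa(\xi)\prod_{j=1}^{2k}\left(\frac{|\xi-\zeta_j|}{\xi+|\zeta_j|}\right)^2\frac{d\xi}{\xi}\le C\eps .
\end{equation}

\emph{The contribution of one pole.} A pole $z$ of $r$ gives two of the $\zeta_j$, namely the roots $\zeta,\zeta'$ of $s_\kappa(\xi)=\eta$, where $\eta=\gamma+\lambda'-z$. Let
\[
R_z(\xi)=\frac{|\xi-\zeta||\xi-\zeta'|}{(\xi+|\zeta|)(\xi+|\zeta'|)}\le1 .
\]
Since $-\zeta-\zeta'=\kappa\ge0$, the angles in (\ref{newman}) satisfy $|\varphi|+|\varphi'|\le\pi$. Indeed, for real roots one angle vanishes, and otherwise $\cot|\varphi|+\cot|\varphi'|\ge0$. Hence
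\[
\int_0^\infty\ln R_z(\xi)^2\,\frac{d\xi}{\xi}\ge-\pi^2.
\]
Next, $|\zeta\zeta'|=|\eta|$ and $|\zeta|+|\zeta'|\le\kappa+2\sqrt{|\eta|}$. So the denominator of $R_z$ is at most $(\sqrt{s_\kappa(\xi)}+\sqrt{|\eta|})^2$, while its numerator is $|s_\kappa(\xi)-\eta|$. If $z$ violates (\ref{window}), then $|\eta|\le s_\kappa(\xi_0)/(4n^2)$ or $|\eta|\ge4n^2s_\kappa(\xi_1)$. In both cases $R_z\ge(2n-1)/(2n+1)$ on $[\xi_0,\xi_1]$.

The poles violating (\ref{window}) thus contribute a factor of at least $1/9$ to the integrand of (\ref{average}). If $n'$ is the number of the other poles, Jensen's inequality gives
\[
\int_{\xi_0}^{\xi_1}\ln m_\kappa(\xi)\,\frac{d\xi}{\xi}-\pi^2n'\le U\ln(C\eps).
\]
It remains to take $A\geq C$.
\end{proof}

\subsection{A rank bound}

In one dimension a rank argument gives a smaller remainder. The use of the Borsuk-Ulam theorem in the next proof follows Fisher and Micchelli \cite{FM}.

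\begin{proposition}\label{P4}
Let $\xi_1\ge e\xi_0>0$. Let $k_\xi$, $\xi_0\le\xi\le\xi_1$, be vectors of a complex Hilbert space such that $\langle k_\xi,k_\eta\rangle=1/(\xi+\eta)$. Let $Y$ be a bounded operator of rank at most $n$ on this space. If
\[
\int_{\xi_0}^{\xi_1}m(\xi)|\langle v,k_\xi\rangle|^2d\xi\le\eps'\|v\|^2\qquad\text{whenever }Yv=0,
\]
then
\[
n\ge\frac1{\pi^2}\int_{\xi_0}^{\xi_1}\ln\frac{m(\xi)}{4\eps'}\,\frac{d\xi}{\xi}.
\]
\end{proposition}
\begin{proof}
The map $k_\xi\mapsto1/(z+\xi)$ identifies the closed span of the $k_\xi$ with the Hardy space $H^2$ of the right half-plane, where $\|v\|^2=\frac1{2\pi}\int|v(iy)|^2dy$ and $\langle v,k_\xi\rangle=v(\xi)$. Let $U=\ln(\xi_1/\xi_0)$ and $g(z)=\xi_1^{1/2}(z+\xi_0)^{-1/2}(z+\xi_1)^{-1/2}$. Then $\|g\|^2\le(U+2)/\pi\le U$, and $g(\xi)^2\ge1/(4\xi)$ on $[\xi_0,\xi_1]$.

For a complex polynomial $p\ne0$ of degree at most $n$, let $p^\#$ be the unique polynomial without zeros in $\Re z>0$ such that $|p^\#|=|p|$ on the imaginary axis and $p^\#(1)>0$. The map $p\mapsto p^\#$ is locally bounded, so it is continuous by uniqueness and Hurwitz's theorem. The quotient $B_p=p/p^\#$ is a Blaschke product of degree at most $n$. The map $p\mapsto B_pg\in H^2$ is odd, and it is continuous by dominated convergence.

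By the Borsuk-Ulam theorem on the unit sphere of $\mathbb C^{n+1}$, there is $p$ with $Y(B_pg)=0$. For this $p$,
\[
\frac1U\int_{\xi_0}^{\xi_1}m(\xi)|B_p(\xi)|^2\frac{d\xi}{\xi}\le4\eps' .
\]
We have $|B_p|\le1$ on the positive axis, and $\int_0^\infty\ln|B_p|^2d\xi/\xi\ge-\pi^2n$ by (\ref{newman}). Jensen's inequality completes the proof.
\end{proof}

\section{Estimates for convection-diffusion operators}\label{S4}

In this section the constants may depend on $\alpha$, $\Omega$ and $b$.

\subsection{Winds with outflow}

We say that $b$ satisfies the \emph{outflow condition} if there is a real $\psi\in W^{1,\infty}(\Omega)$ such that
\begin{equation}\label{outflow}
b\cdot\nabla\psi\ge1\quad\text{almost everywhere in }\Omega .
\end{equation}
For smooth $b$ and $\psi$, this bounds the time that a streamline can spend in $\Omega$. A constant wind $b\ne0$ satisfies it with $\psi=b\cdot x/|b|^2$. Exponential weights built from such a function are classical in the study of the principal eigenvalue, see \cite{DEF}.

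\begin{theorem}\label{T1}
Let $c\ge0$ and $\Lambda\ge1$.
\begin{enumerate}
\item[(i)] If $b$ satisfies (\ref{outflow}), then $\nu(\eps)\le J(1,\infty)+C\Lambda$, and this bound is achieved by a positive rule (\ref{rule}).
\item[(ii)] If $b$ is constant on some ball in $\Omega$, then $\nu(\eps)\ge J(1,\infty)-C\Lambda\ln(2\Lambda)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The real part of the quadratic form of $e^{-\psi}\cL e^{\psi}$ is
\begin{equation}\label{weight}
\|\nabla u\|^2+\int_\Omega\left(c\,b\cdot\nabla\psi-|\nabla\psi|^2\right)|u|^2 .
\end{equation}
For $c\ge2\|\nabla\psi\|_\infty^2$ it is at least $\frac c2\|u\|^2$. For smaller $c$ we use $\Re\langle\cL u,u\rangle\ge\lambda_\Omega\|u\|^2$. So there is $\xi_0\in(0,1]$, independent of $c$, such that the numerical range of one of these two operators lies in $\Re\lambda\ge3\tau$, where $\tau=s(\xi_0)$. Therefore $\|(\varsigma+\cL)^{-1}\|\le e^{2\|\psi\|_\infty}/\tau$ for $|\varsigma|\le2\tau$, and Proposition \ref{P2} applies with $D=1$.

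(ii) Let $n=\lceil\Lambda^2/(2\pi^2\alpha)\rceil$. Since $J(1,\infty)\le n$, we may assume that $\nu(\eps)\le n$. After a rotation, the ball contains a fixed cube as in Proposition \ref{P3}, with $\kappa\le c$ and hence $m_\kappa\ge m$. Take $\gamma=0$ and $\xi_0=\max(1,An^3/\delta)$, and define $\xi_1$ by $m(\xi_1)=\eps$. We have $J(1,e\xi_0)\le C\Lambda\ln(2\Lambda)$, so there is nothing to prove if $\xi_1<e\xi_0$. Otherwise, since $\ln\xi_1\le\Lambda/\alpha$, Proposition \ref{P3} gives $\nu(\eps)\ge J(\xi_0,\infty)-C\Lambda$.
\end{proof}

\begin{corollary}
If $b$ satisfies (\ref{outflow}), then for all $c\ge0$ and $n\ge1$ there is a positive rule $r$ of degree at most $n$ such that
\[
\|\cL^{-\alpha}-r(\cL)\|\le Ce^{-2\pi\sqrt{\alpha n}} .
\]
\end{corollary}
\begin{proof}
Since $m(\xi)\le\xi^{-2\alpha}$, we have $J(1,\infty)\le\nu_0(\eps)$ and $\Lambda\le\Lambda_0$. So $\Lambda_0^2/(4\pi^2\alpha)+C\Lambda_0$ terms suffice whenever $\Lambda_0\ge1$. (If $\Lambda<1$, we use the rule for $\Lambda=1$, which has $O(1)$ terms.) Now take $\Lambda_0=2\pi\sqrt{\alpha n}-C'$ with $C'$ large. For bounded $n$ any fixed rule will do.
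\end{proof}

\begin{remark}
As in \cite{DN}, our errors are absolute. If the tolerance is instead scaled by $(1+c)^{-\alpha}$, so that $\Lambda$ is fixed, then $J(1,\infty)$ increases with $c$ from $\Lambda^2/(4\pi^2\alpha)$ to twice this value.
\end{remark}

\subsection{Comparison with the numerical range}

Let $c=\eps^{-t/\alpha}$ with $0<t<1$ fixed, and let $\eps\to0$. Replacing $\xi+c$ by $\max(\xi,c)$ in (\ref{J}), we obtain
\begin{align}
J(1,\infty)&=\left(2(1-t)^2-(1-2t)_+^2\right)\nu_0+O(\Lambda_0),\label{Jt1}\\
J(1/c,1)&=\frac1{\pi^2}\int_0^{\ln c}(\Lambda_0-\alpha x)\,dx+O(\Lambda_0)\notag\\
&=\left(2-2(1-t)^2\right)\nu_0+O(\Lambda_0).\label{Jt2}
\end{align}
Theorem \ref{T1} and (\ref{Jt1}) give the second row of Table \ref{tab}. For a constant unit wind, $\cL$ is similar to $-\Delta+c^2/4$, so its spectrum lies in $[c^2/4,\infty)$. On this half-line Stahl's theorem gives an error $O(c^{-2\alpha}e^{-2\pi\sqrt{\alpha n}})$, and the first row follows.

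For the third row, let $\nu_F(\eps)$ be the least degree of $r$ such that $|\lambda^{-\alpha}-r(\lambda)|\le\eps$ on $F(\cL)$. Up to the factor $K$ in the tolerance, this is the best count that (\ref{crouzeix}), applied to $\cL$, can certify, even when $F(\cL)$ is known exactly.

\begin{theorem}\label{T2}
Let $c=\eps^{-t/\alpha}$, $0<t<1$. For every wind,
\[
\nu_F(\eps)\le\left(2-(1-2t)_+^2+o(1)\right)\nu_0(\eps),\qquad\eps\to0 .
\]
Equality holds if $b$ is a nonzero constant on some ball in $\Omega$.
\end{theorem}
\begin{proof}
Let $\tau=\min(1,\lambda_\Omega/3)$. For $|\varsigma|\le2\tau$ and $\lambda\in F(\cL)$ we have $|\varsigma+\lambda|\ge\tau$. By (\ref{gauss}) and (\ref{mass}), the part of $\sigma$ on $(0,\tau]$ can be replaced by $O(\Lambda_0)$ atoms, with an error at most $\eps$ on $F(\cL)$. The other atoms are at points $s(\xi)$ with $\xi\ge\tau/(1+c)$. By (\ref{count}) there are at most $J(1/c,\infty)+O(\Lambda_0)$ of them. Proposition \ref{P1}, used with $\eps/C$ in place of $\eps$, and (\ref{Jt1})-(\ref{Jt2}) give the upper bound.

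Conversely, after a rotation let $cb=(\kappa,0,\dots,0)$ on the ball, where $\kappa/c>0$ is fixed. Take a real smooth $\phi$ with compact support in the ball and $\|\phi\|=1$, and put $\gamma=\|\nabla\phi\|^2$. For $u=e^{iyx_1}\phi$ we have $\langle\cL u,u\rangle=\gamma+y^2+i\kappa y$. By convexity, $F(\cL)\supset\gamma+P_\kappa$.

Let $\cA u=-u''+\kappa u'+\gamma u$ with Dirichlet conditions on an interval of length $\delta=\kappa$. Then $F(\cA)\subset\gamma+P_\kappa$. If $r$ realizes $\nu_F(\eps)$, then (\ref{crouzeix}) gives $\|\cA^{-\alpha}-r(\cA)\|\le K\eps$. For small $\eps$, Proposition \ref{P3} applies with $n=\lceil3\nu_0\rceil$, $\xi_0=An^3/\kappa$ and $m(\xi_1)=\eps$. It gives
\[
\nu_F(\eps)\ge J(\xi_0,\infty)-O(\Lambda_0)=J(1/c,\infty)-O(\Lambda_0\ln\Lambda_0),
\]
as required.
\end{proof}

\subsection{A shear flow with maximal cost}

By (\ref{crouzeix}) we have $\nu(\eps)\le\nu_F(\eps/K)$, and the factor $K$ does not affect the proof of Theorem \ref{T2}. So its upper bound holds for $\nu$ as well, for every wind. We show that a single wind attains it for all $t$.

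Let $\Omega=(0,1)^2$ and $b=(V(x_2),0)$, where
\begin{equation}\label{shear}
V=e^{-k}\quad\text{on}\quad\left[\frac1{2k+1},\frac1{2k}\right],\qquad k=1,2,\dots
\end{equation}
We put $V=e^{-1}$ on $[\frac12,1]$ and $V(0)=0$, and we fill the gaps with rescaled copies of a fixed smooth monotone step. On the $k$-th gap the $j$-th derivative is $O(k^{2j}e^{-k})$, so $V\in C^\infty[0,1]$. Every streamline leaves $\Omega$, but the exit times are unbounded.

\begin{theorem}\label{T3}
For the wind (\ref{shear}) and $c=\eps^{-t/\alpha}$, $0<t<1$,
\[
\lim_{\eps\to0}\frac{\nu(\eps)}{\nu_0(\eps)}=2-(1-2t)_+^2 .
\]
\end{theorem}
\begin{proof}
Only the lower bound remains to be proved. Let $r$ realize $\nu(\eps)$. For small $\eps$ its degree is at most $n=\lceil3\nu_0\rceil$. Fix an integer $I\ge1$, and for $0\le i\le I$ put
\[
k_i=1+\lfloor(1-2^{-i})\ln c\rfloor,\qquad\kappa_i=ce^{-k_i}.
\]
Then $e^{-1}c^{2^{-i}}\le\kappa_i\le c^{2^{-i}}$, and $cb=(\kappa_i,0)$ on a square of side $\delta_i\ge1/(C\Lambda_0^2)$. For small $\eps$ the number $T=\Lambda_0^9$ exceeds every $An^3/\delta_i$.

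We apply Proposition \ref{P3} to each square, with $\gamma=0$ and $\xi_0=T$. For $i=0$ we define $\xi_1$ by $m(\xi_1)=\eps$. This gives at least $J(1,\infty)-O(\Lambda_0\ln\Lambda_0)$ poles with $|z|\ge\kappa_0T/(8n^2)$. For $i\ge1$ we take $\xi_1=\kappa_i/T$, so that $s_{\kappa_i}(\xi)\le2\kappa_i\xi$ on $[\xi_0,\xi_1]$. With $x=\ln(\kappa_i\xi)$, this gives at least
\[
\frac1{\pi^2}\int_{2^{-i}\ln c}^{2^{1-i}\ln c}(\Lambda_0-\alpha x)\,dx-O(\Lambda_0\ln\Lambda_0)
\]
poles with $\kappa_iT/(8n^2)\le|z|\le16n^2\kappa_i^2/T$.

Since $\kappa_i^2\le e\kappa_{i-1}$ and $T/n^2\to\infty$, these $I+1$ regions are disjoint for small $\eps$. We add the counts, divide by $\nu_0$, and let first $\eps\to0$ and then $I\to\infty$. The result follows from (\ref{Jt1}) and (\ref{Jt2}).
\end{proof}

\section{The one-dimensional case and its discretization}\label{S5}

Let $\cL_\infty u=-u''+cu'$ on $(0,1)$ with Dirichlet conditions. Central differences with $N$ interior points give the matrix
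\[
\cL_N=\frac M4\operatorname{tridiag}\bigl(-(M+c),\ 2M,\ -(M-c)\bigr),\qquad M=2(N+1),
\]
for which we use the spectral norm. We assume that the mesh P\'eclet number $c/M$ is at most $1$, as it is in the experiments of \cite{DN}. Then $\|\cL_N\|\le M^2$. Summation by parts gives $F(\cL_N)\subset P_c\setminus\{0\}$, because a central difference is the average of two one-sided ones. In this section $\nu(\eps)$ refers to $\cL_N$, and all constants depend only on $\alpha$.

\begin{theorem}\label{T4}
Let $1\le N\le\infty$, $0\le c\le2(N+1)$ and $\Lambda\ge1$. Then
\[
|\nu(\eps)-J(\Lambda,N)|\le C\Lambda .
\]
The upper bound is achieved by a positive rule. The lower bound also holds for rational functions with complex coefficients.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Suppose first that $N<16\Lambda$. The polynomial $D(\varsigma)=\det(\varsigma+\cL_N)$ is positive for $\varsigma\ge0$, and $D(\varsigma)(\varsigma+\cL_N)^{-1}$ is a polynomial of degree $N-1$. So the $N$-point Gaussian rule for $d\sigma/D$ reproduces $\int(\varsigma+\cL_N)^{-1}d\sigma$ exactly, and the claim follows from Proposition \ref{P1} and (\ref{crouzeix}).

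Now let $N\ge16\Lambda$. By Proposition \ref{P2} with $\xi_0=\Lambda$, it is enough to verify (\ref{resolvent}) for $\tau=\Lambda(\Lambda+c)$.

If $c\ge16\Lambda$, put $\gamma=8\Lambda\le c/2$. Let $W$ be the multiplication by $e^{\gamma x}$ if $N=\infty$. Otherwise let $W=\operatorname{diag}(\rho^j)$ with $\rho=(M+\gamma)/(M-\gamma)$. In both cases $\|W\|\|W^{-1}\|\le e^{2\gamma}$, and the real part of $W^{-1}\cL_NW$ is at least $\gamma(c-\gamma)$. For $N=\infty$ this follows from (\ref{weight}), and for finite $N$ from
\[
\frac M4\left(2M-\frac{M+c}{\rho}-(M-c)\rho\right)=\frac{M^2\gamma(c-\gamma)}{M^2-\gamma^2}.
\]
Since $\gamma(c-\gamma)\ge4\Lambda c\ge3\tau$, the bound (\ref{resolvent}) holds with $D=1$.

If $c<16\Lambda$, then $\tau\le17\Lambda^2$ and $c\le M/2$. We now take $W=e^{cx/2}$ if $N=\infty$, and $\rho^2=(M+c)/(M-c)$ otherwise. Then $\|W\|\|W^{-1}\|\le e^c$ and $W^{-1}\cL_NW$ is self-adjoint. Its eigenvalues are, respectively,
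\[
\lambda_j=\frac{c^2}4+\pi^2j^2\qquad\text{and}\qquad
\lambda_j=\frac M2\left(M-\sqrt{M^2-c^2}\,\cos\frac{2\pi j}{M}\right),
\]
and in both cases $\lambda_j\ge2j^2$. Let $D(\varsigma)=\prod_{\lambda_j\le3\tau}(1+\varsigma/\lambda_j)$. For $|\varsigma|\le2\tau$, every subproduct has modulus at most $\prod_{j\ge1}(1+\tau/j^2)\le e^{\pi\sqrt\tau}$. Hence $|D(\varsigma)/(\varsigma+\lambda_j)|\le e^{\pi\sqrt\tau}$ for all $j$. The left-hand side of (\ref{resolvent}) is then at most $e^{c+\pi\sqrt\tau}\le e^{C\Lambda}/\tau$.

\emph{Lower bound.} Let $m(\xi_*)=\eps$, and put $\xi_0=2\Lambda$ and $\xi_1=\min(N,\xi_*)$. We may assume that $\xi_1\ge e\xi_0$, since otherwise $J(\Lambda,N)\le C\Lambda$.

Split the interval at $1/2$, or the index set after $k=\lfloor N/2\rfloor$, and write $X_{21}$ for the lower left block of an operator $X$. If $f$ is supported in the left part, then on the right part $(\cL_N-z)^{-1}f$ solves the homogeneous equation with one boundary condition. So the lower left block of a resolvent has rank at most $1$. If $r$ has degree at most $n$, with real or complex coefficients, then $r(\cL_N)$ is a constant times a product of at most $n$ factors of the form $a+a'(\cL_N-z)^{-1}$. Since $(XX')_{21}=X_{21}X'_{11}+X_{22}X'_{21}$, the block $r(\cL_N)_{21}$ has rank at most $n$ (cf. \cite{KS}).

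We next describe the same block of $\cL_N^{-\alpha}$. For $N=\infty$, we parametrize both halves by the distance $x$ from the midpoint and extend functions by zero to $(0,\infty)$. By (\ref{bala}) and (\ref{green}), the block becomes an operator $H$ on $L^2(0,\infty)$ with
\[
\langle Hv,v\rangle=\omega\int_0^\infty\frac{m(\xi)\,|\langle v,h_\xi\rangle|^2}{1-e^{-(2\xi+c)}}\,d\xi ,
\]
where
\[
h_\xi(x)=k_\xi(x)\left(1-e^{-(2\xi+c)(1/2-x)}\right)\mathbf 1_{x<1/2},\qquad k_\xi(x)=e^{-\xi x}.
\]
Here $\|h_\xi-k_\xi\|^2\le2\int_{1/2}^\infty e^{-2\xi x}dx=e^{-\xi}/\xi$.

For finite $N$ and $0<\xi<M$, put
\[
\varsigma=\frac{s(\xi)}{1-\xi^2/M^2},\qquad w=\frac{M-\xi}{M+\xi},\qquad\theta=\frac{M-c}{M+c}\,w^2,\qquad a=\frac{M(M+c)}4 .
\]
The diagonal entry of $\varsigma+\cL_N$ is $a(1+\theta)/w$, so $d\varsigma/dw=-a(1-\theta)/w^2$. The leading principal minor of order $l$ is $(a/w)^l(1-\theta^{l+1})/(1-\theta)$. Cramer's rule therefore gives, for $i\ge j$,
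\[
\left[(\varsigma+\cL_N)^{-1}\right]_{ij}\frac{d\varsigma}{d\xi}
=\frac{2M}{(M+\xi)^2}\,w^{i-j-1}\,\frac{(1-\theta^j)(1-\theta^{N+1-i})}{1-\theta^{N+1}} .
\]
We keep the columns $j=k-l$ and the rows $i=N+1-k+l$, $0\le l<k$, and extend by zero to $\ell^2(\mathbb N_0)$. This gives an operator $H$ with
\[
\langle Hv,v\rangle=\omega\int_0^M\frac{\varsigma^{-\alpha}w^{N-2k}}{1-\theta^{N+1}}\,|\langle v,h_\xi\rangle|^2d\xi ,
\]
where
\[
h_\xi(l)=k_\xi(l)(1-\theta^{k-l})\mathbf 1_{l<k},\qquad k_\xi(l)=\frac{\sqrt{2M}}{M+\xi}\,w^l .
\]
Since $\theta\le w^2$, we have $\|h_\xi-k_\xi\|^2\le w^{2k}/\xi$. Moreover $w\le e^{-2\xi/M}$ and $2k\ge M/4$. For $\xi\le N$ we also have $w\ge1/3$ and $\varsigma^{-\alpha}\ge\frac34m(\xi)$.

In both cases, then, $\langle k_\xi,k_\eta\rangle=1/(\xi+\eta)$ and
\[
\|h_\xi-k_\xi\|^2\le\frac{e^{-\xi/2}}{\xi},\qquad
\langle Hv,v\rangle\ge\frac\omega4\int_{\xi_0}^{\xi_1}m(\xi)|\langle v,h_\xi\rangle|^2d\xi .
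\]
Let $\|\cL_N^{-\alpha}-r(\cL_N)\|\le\eps$, and form $Y$ from $r(\cL_N)$ in the same way as $H$. Then $Y$ has rank at most $n$ and $\|H-Y\|\le\eps$. For a unit vector $v$ with $Yv=0$,
\[
\int_{\xi_0}^{\xi_1}m(\xi)|\langle v,k_\xi\rangle|^2d\xi
\le\frac{8\eps}{\omega}+2m(1)\int_{2\Lambda}^\infty\frac{e^{-\xi/2}}{\xi}\,d\xi
\le\left(\frac8\omega+2\right)\eps .
\]
Since $\ln(\xi_1/\xi_0)\le\Lambda/\alpha$, Proposition \ref{P4} gives $n\ge J(2\Lambda,N)-C\Lambda$, and the claim follows.
\end{proof}

\subsection{The order of the best error}

Let $E_n(c)$ be the infimum of $\|\cL_\infty^{-\alpha}-r(\cL_\infty)\|$ over all $r$ of degree at most $n$. The remainder in Theorem \ref{T4} is small enough to determine it up to a constant factor.

\begin{corollary}
There are $C$ and $n_*$, depending only on $\alpha$, such that for all $c\ge0$ and $n\ge n_*$
\[
C^{-1}n^{-\alpha}e^{-\Theta}\le E_n(c)\le Cn^{-\alpha}e^{-\Theta},
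\]
where, with $\ell=\ln^+(c/\sqrt n)$,
\[
\Theta=\begin{cases}
\sqrt{4\pi^2\alpha n+2\alpha^2\ell^2}, & \alpha\ell^2\le2\pi^2n,\\[2pt]
\alpha\ell+\pi\sqrt{2\alpha n}, & \alpha\ell^2\ge2\pi^2n.
\end{cases}
\]
\end{corollary}
\begin{proof}
Let $\eps_n$ be the value of $\eps$ for which $J(\sqrt n,\infty)=n$. Replacing $\xi+c$ by $\max(\xi,c)$ in (\ref{J}) changes this value by a factor of at most $2$. With $\xi=\sqrt n\,e^x$ and $\eps=n^{-\alpha}e^{-\Theta}$, the modified equation reads
\[
4\pi^2\alpha n=2(\Theta-\alpha\ell)_+^2-(\Theta-2\alpha\ell)_+^2 ,
\]
and its solution is the stated one. It remains to show that $E_n(c)\asymp\eps_n$.

By (\ref{slope}), the number $\Lambda'=\ln(m(\sqrt n)/\eps_n)$ lies between $\pi\sqrt{2\alpha n}$ and $2\pi\sqrt{\alpha n}$. Let $\eps=e^{\pm T}\eps_n$ with $0<T\le\Lambda'/2$. Then $\Lambda\asymp\sqrt n$, and Theorem \ref{T4} gives $\nu(\eps)=J(\sqrt n,\infty)+O(\sqrt n)$, with constants independent of $T$. On the other hand, $\ln(m(\xi)/\eps_n)\ge T$ for $0\le x\le\Lambda'/(4\alpha)$. Hence
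\[
\pm\left(n-J(\sqrt n,\infty)\right)\ge\frac{T\Lambda'}{4\pi^2\alpha}.
\]
For a large fixed $T$ and all $n\ge n_*$ we conclude that $\nu(e^T\eps_n)\le n<\nu(e^{-T}\eps_n)$.
\end{proof}

\begin{remark}
For $c=0$, the gain $n^{-\alpha}$ over Stahl's rate is due to the discreteness of the spectrum, as is the superlinear convergence studied in \cite{BG}. Convection leaves the order of the best error unchanged as long as $\ln^+c=O(n^{1/4})$, and improves it when $n^{-1/4}\ln c\to\infty$.
\end{remark}

\section{Conclusions}

For convection-diffusion operators with outflow, the insensitivity to convection seen in \cite{DN} persists up to the rate $e^{-2\pi\sqrt{\alpha n}}$. For constant winds we have determined the least degree to leading order for all $c$, and in the regime of Table \ref{tab} it lies strictly between the predictions of the spectrum and of the numerical range. Without the outflow condition the numerical range can be sharp, and the cost can be twice the self-adjoint one.

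Some restrictions remain. In general domains our lower bound requires real coefficients and a wind that is constant on a ball, and the result for matrices requires a mesh P\'eclet number at most one. The lower bounds concern the operator norm, so they do not cover methods that adapt $r$ to a given vector. Finally, the rules depend on $c$, and we have neither optimized the constants in the remainders nor tested the rules numerically.

\end{document}
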